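# Policy Improvement under Noise: Loop Erasure and the Price of Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

With exact evaluation, a policy improvement operator never lowers the value of any state. We ask whether this guarantee can be kept, in expectation, when a discounted Markov Decision Process (MDP) is evaluated with unbiased Gaussian noise. It cannot be kept by any operator that sees only the policy and the noisy values, unless that operator does nothing. A simulator changes the answer. Filtering a noisy update through loop-erased random walks restores the policy improvement theorem at every state. For $k$ updated states and effective horizon $H$, this takes $kH$ simulator calls, which is the optimal order. The proof rests on an exact identity: cycle popping turns any policy that depends on visit counts into a random stationary policy with the same expected value from every state. Finally, we determine how close such operators can come to optimal policy improvement. With known transitions, the minimax regret is $\Theta\big(\sigma H\sqrt{k\log(H/p)}\big)$, where $\sigma$ is the noise level and $p$ bounds the current action probabilities from below. We also obtain the tight trade-off when a small expected loss is tolerated.

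## 1 Introduction

Much of Reinforcement Learning (RL) rests on the policy improvement theorem: a policy that is locally better at every state is globally better at every state (Howard, 1960). Oren et al. (2026) study how large such an improvement can be. They show that the best update restricted to a set of states $S$ solves an induced MDP. They then model evaluation error as independent, unbiased and Gaussian, and derive a greedification operator $\mathcal I_{\rm opt}$ for that model.

Their definition of improvement concerns the *true* value at every state, whereas their one-step guarantee for $\mathcal I_{\rm opt}$ concerns the *estimated* values. This suggests a question. **In an MDP with cycles, what does it take to improve the true value at every state in expectation, and how close to optimal can that improvement be?**

The difficulty already appears with one state. Suppose that one action loops, the other ends the episode, and the current policy mixes them equally. If looping is slightly worse, a noisy greedy update chooses correctly slightly more than half of the time. However, a correct choice is used once, while a wrong choice is repeated for the whole horizon. The update is locally better on average and globally worse.

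We answer the question in two parts. First, we show that no model-free rule avoids this effect, and that a short simulation cancels it exactly (Section 3). The resulting operator matches one exact greedy backup up to an error that depends on neither the horizon nor the number of states. Second, we show that *optimal* improvement is more expensive (Section 4). Even with known transitions, its error must grow as $\sqrt{|S|}$, and we construct an operator that attains the lower bound up to a universal constant.

## 2 Preliminaries

We consider a finite state set $\mathcal S$, an action set $\mathcal A$ of size $m\ge2$, real mean rewards $r$, and a discount $\gamma\in[0,1)$. Let $H=1/(1-\gamma)$. The transition probabilities $P(\cdot|s,a)$ may sum to less than one, in which case the remaining mass ends the episode. Policies are stationary unless stated otherwise.

For a policy $\nu$, write $f(x,\nu)=\sum_a\nu(a|x)f(x,a)$ and $G^\nu=(I-\gamma P^\nu)^{-1}$. The matrix $G^\nu$ is nonnegative, with row sums at most $H$ and diagonal entries at least $1$.

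Fix the current policy $\pi$, with action values $Q=Q^\pi$ and advantages $A(x,a)=Q(x,a)-Q(x,\pi)$. The performance difference identity (Kakade & Langford, 2002) gives the *gain* of $\nu$:
$$
g_s(\nu,Q):=V^\nu(s)-V^\pi(s)=\sum_xG^\nu(s,x)\,A(x,\nu).\tag{1}
$$
The gain is linear in $Q$. For fixed $P$ and $\pi$, each $Q\in\mathbb R^{\mathcal S\times\mathcal A}$ arises from exactly one reward function, so we treat $Q$ as the unknown parameter.

Following Oren et al. (2026), updates are restricted to a set $S\subseteq\mathcal S$ of size $k\ge1$. Let $\Pi_S(\pi)$ be the set of policies that equal $\pi$ outside $S$. *Optimal improvement* attains $V_S^*(s)=\max_{\nu\in\Pi_S(\pi)}V^\nu(s)$ at all states. We also adopt their evaluation model,
$$
\hat Q(s,a)=Q(s,a)+\epsilon(s,a),\qquad\epsilon(s,a)\sim\mathcal N(0,\sigma^2(s,a)),\tag{2}
$$
with independent errors and known $0<\sigma(s,a)\le\sigma$.

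An *operator* receives $\pi,S,\gamma,\hat Q$ and the variances. It may randomize, and it returns $\pi'\in\Pi_S(\pi)$. A *model-free* operator receives nothing else. A *simulator* operator may also draw successors from $P(\cdot|s,a)$, without observing rewards. A *planning* operator knows $P$.

**Definition 1 (Harmless operator).** An operator is *$\delta$-harmless* for $P$ if
$$
\mathbb E_Q\,V^{\pi'}(s)\ge V^\pi(s)-\delta\sigma H\qquad\text{for all }Q\text{ and all }s\in\mathcal S.
$$
It is *harmless* if this holds with $\delta=0$.

**Definition 2 (Regret).** The *regret* of an operator for $P$ is $\sup_Q\max_s\mathbb E_Q[V_S^*(s)-V^{\pi'}(s)]$.

## 3 A Path to Harmless Policy Improvement

### 3.1 Greedification Alone Is Not Enough

**Theorem 1 (Impossibility).** *Let $\gamma>0$. If a model-free operator is harmless for every $P$ in some nonempty open set of transition kernels, then $\pi'=\pi$ almost surely, for every $Q$.*

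**Intuition:** When all actions are equally good, a harmless operator must preserve expected visit counts. The visit count of a looping action is strictly convex in its probability, while that of a terminating action is linear. One random update cannot preserve both. See Appendix A.2 for the proof.

The theorem covers the greedy operator, regularized greedification and $\mathcal I_{\rm opt}$, whatever their hyperparameters. Since the open set may be arbitrarily small, a fixed approximate model does not help either.

### 3.2 Loop Erasure Restores the Policy Improvement Theorem

The loss comes from using one noisy decision repeatedly. An agent with memory could use each proposed decision only on its first visit to a state, and follow $\pi$ on later visits. We show that a simulator can remove this memory at no cost in value.

A *visit-count policy* $\pi_{1:\infty}$ is a sequence $\pi_1,\pi_2,\ldots\in\Pi_S(\pi)$. It plays $\pi_j(\cdot|x)$ on its $j$-th visit to $x$. Its value $V^{\pi_{1:\infty}}(s)$ is the expected discounted return from $s$, with no earlier visits. Write $\partial$ for termination.

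> **Algorithm 1 (Loop erasure).**
>
> 1. Set $J(x)=0$ for all $x$. No state is settled.
> 2. For each $s\in S$ in turn, if $s$ is not settled:
>    - Walk from $s$ until reaching $\partial$ or a settled state. To step from $x$, first increase $J(x)$ by one. With probability $1-\gamma$, move to $\partial$. Otherwise draw $a\sim\pi_{J(x)}(\cdot|x)$ and query the simulator at $(x,a)$.
>    - Erase the loops of the walk in the order in which they formed, and settle the states that remain. Do not reset $J$.
> 3. Return $\pi'(\cdot|x)=\pi_{J(x)}(\cdot|x)$ on $S$, and $\pi$ elsewhere.

**Theorem 2 (Loop erasure preserves value).** *Algorithm 1 makes at most $kH$ simulator calls in expectation. For every $P$, every reward function and every $s\in\mathcal S$,*
$$
\mathbb E\,V^{\pi'}(s)=V^{\pi_{1:\infty}}(s).
$$

**Intuition:** By Cramer's rule, $V^{\pi'}$ is a ratio with denominator $\det(I-\gamma P^{\pi'})$. By the matrix-tree theorem, the probability of each outcome of the algorithm contains the same determinant as a factor. The two cancel. See Appendix A.3 for the proof.

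The same random policy works for all starting states and all rewards. This would be impossible for time-dependent policies. For example, let state 1 lead to state 2, which terminates, and reward only action 1 at state 2. Playing action 1 only at time zero gives values $(0,1)$, while every stationary policy has $V(1)=\gamma V(2)$.

We now apply Algorithm 1 to the sequence $(\tilde\pi,\pi,\pi,\ldots)$, where $\tilde\pi$ is a proposed update. The proposal is then *accepted exactly at the states from which the simulation stepped once*. We call this the *loop-erased update*.

**Theorem 3 (Policy improvement in expectation).** *Let $\tilde\pi\in\Pi_S(\pi)$ be random, with the distributions $\tilde\pi(\cdot|x)$ independent across states. Suppose that $\mathbb E\,Q(x,\tilde\pi)\ge V^\pi(x)$ for all $x$. Then the loop-erased update satisfies*
$$
\mathbb E\,V^{\pi'}(s)\ \ge\ \mathbb E\,Q(s,\tilde\pi)\ \ge\ V^\pi(s)\qquad\text{for all }s\in\mathcal S.
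$$

**Intuition:** Whether a state is reached for the first time is independent of the proposal at that state. The gain is therefore a nonnegative combination of mean advantages. See Appendix A.4 for the proof.

This is the classical theorem with both its hypothesis and its conclusion taken in expectation. It does not require Gaussian errors or a small step size. We give two applications, the second of which replaces model (2) with Monte Carlo evaluation.

**Corollary 1.**

*(a) Under model (2), suppose $\pi(a|x)\ge p>0$ on $S\times\mathcal A$. There is a simulator operator that is harmless for every $P$, makes at most $kH$ expected calls, and satisfies*
$$
\mathbb E_Q\,V^{\pi'}(s)\ge\max_aQ(s,a)-16\,\sigma\sqrt{\log(1/p)}\qquad\text{for all }s\in S.
$$

*(b) Suppose instead that the simulator also returns rewards in $[0,1]$. With no evaluation oracle and at most $2kH$ expected calls, one can ensure that $\mathbb EV^{\pi'}\ge V^\pi$ everywhere and that*
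$$
\mathbb E\,V^{\pi'}(s)\ge V^\pi(s)+H^{-1}\operatorname{Var}_{a\sim\pi(\cdot|s)}Q(s,a)\qquad\text{for all }s\in S.
$$

The order of the simulation cost in part (a) cannot be improved.

**Theorem 4 (Simulation cost).** *Let $K>0$, $\gamma\ge\frac12$, $m=2$ and $\sigma(s,a)\equiv\sigma$, and let $\pi$ be uniform. For every $k$ there are sets $S\subseteq\mathcal S$ with $|S|=k$ and the following property. Suppose a simulator operator is harmless for all $P$, and satisfies $\mathbb E_QV^{\pi'}(s)\ge\max_aQ(s,a)-K\sigma$ on $S$ for all $P$ and $Q$. Then on some instance it makes at least $e^{-16K^2}kH/1152$ calls in expectation.*

**Intuition:** The operator must treat an action that enters a long cycle differently from one that enters a broken cycle. The break could be anywhere. See Appendix A.5 for the proof.

**We conclude:** *harmless greedification is impossible from noisy values alone, and costs $\Theta(kH)$ simulator calls in the worst case.*

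## 4 The Price of Optimal Policy Improvement

Oren et al. (2026) place restricted planning between two benchmarks: the greedy backup $\max_aQ(s,a)$ and the optimum $V_S^*(s)$. Corollary 1 approaches the first at a cost independent of $k$. We now determine the cost of approaching the second.

**Theorem 5 (Minimax regret).** *Let $0<p\le1/m$ and $0\le\delta\le1/(km)$. With the convention $\log(1/0)=\infty$, set*
$$
L=\min\{\log(1/\delta),\ k\log(H/p)\}.
$$

*(a) For every $P$, every $S$ of size $k$, and every $\pi$ with $\pi\ge p$ on $S\times\mathcal A$, there is a $\delta$-harmless planning operator with regret at most $16\,\sigma H\sqrt L$. When $\delta=0$, it also satisfies $\mathbb E_QV^{\pi'}(s)>V^\pi(s)$ whenever $V_S^*(s)>V^\pi(s)$.*

*(b) If $\gamma\ge\frac12$, there is such an instance, with $\sigma(s,a)\equiv\sigma$, on which every $\delta$-harmless planning operator has regret at least $\sigma H\sqrt L/1100$.*

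**Intuition:** For (a), we solve the induced MDP with a penalty for deviating from $\pi$. Rare false alarms leave a small bias, which we cancel exactly by occasionally using a different penalty. For (b), one noisy state determines the best action at many others. Those states lie on a chain, and harmlessness at the start of the chain forbids pure noise from switching most of them together, except with exponentially small probability. Only a signal of order $\sigma\sqrt L$ can overcome this restriction. See Appendices A.6 and A.7 for the proofs.

At $\delta=1/(km)$ the minimax regret has order $\sigma H\sqrt{\log(km)}$. It grows as $\sqrt{\log(1/\delta)}$ until $\delta=(p/H)^k$, and then stays at order $\sigma H\sqrt{k\log(H/p)}$ down to $\delta=0$.

**We conclude:** *exact harmlessness is compatible with bounded regret, but it raises the dependence on the number of updated states from $\sqrt{\log k}$ to $\sqrt k$.*

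## 5 Connections to Prior Work

The restricted improvement problem and the noise model are taken from Oren et al. (2026). They prove that $\mathcal I_{\rm opt}$ greedifies with respect to $\hat Q$, and that it converges in finite-horizon MDPs as the noise vanishes. Theorem 1 is consistent with both results.

Safe policy improvement usually assumes bounded error or gives guarantees with high probability (Kakade & Langford, 2002; Pirotta et al., 2013; Petrik et al., 2016; Papini et al., 2022). Such guarantees permit a small expected loss. The single-penalty planner in Appendix A.6 is standard pessimism relative to a baseline. The new parts of Theorem 5 are the exact correction and the matching lower bound.

For bandits, improvement in expectation is known as *absolute expediency* (Lakshmivarahan & Thathachar, 1973). The proposal in Corollary 1(b) is the classical linear reward-inaction rule. Lemma 1 below adapts the unbiasedness condition of Börgers et al. (2004). Mei et al. (2022) prove expected improvement for stochastic natural policy gradient in noisy bandits, with a step size that depends on the true advantage. Their extension to MDPs uses the exact value of the sampled action. Theorem 3 lifts any bandit rule that improves in expectation to every discounted MDP, given independent evaluations at different states.

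For a fixed initial distribution, occupancy measures can be matched by stationary policies (see Laroche et al., 2022) and split into deterministic ones (Feinberg & Rothblum, 2012). Lemma 2 below is an elementary splitting formula, related to the determinant formulas of Ortner (2006). Theorem 2 matches a non-stationary policy from all initial states at once, using only samples. Algorithm 1 is the spanning-tree algorithm of Wilson (1996), run on stacks whose entries are not identically distributed. Kaiser et al. (2024) study related walks with local memory. To our knowledge, the value identity in Theorem 2 is new.

## 6 Conclusions and Future Work

We studied whether state-wise policy improvement survives noisy evaluation in discounted MDPs. No nontrivial model-free operator preserves it. Loop erasure restores it with a number of simulator calls of optimal order. Combining it with optimal improvement costs regret $\Theta(\sigma H\sqrt{k\log(H/p)})$.

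Algorithm 1 is efficient. The exact operator of Theorem 5, however, uses weights defined by an exponentially large linear system, and we do not know an efficient implementation. Our results also concern a single update with unbiased evaluation. Rates for repeated updates, and versions of Theorem 3 for errors correlated across states, remain open.

## A Proofs

### A.1 Three basic facts

We write $e_{s,a}$ for a coordinate vector and $\mathbb E_0$ for expectation under $Q=0$.

**Lemma 1.** *If an operator is harmless for $P$, then $\mathbb E_0\,g_s(\pi',B)=0$ for all $s$ and all $B\in\mathbb R^{\mathcal S\times\mathcal A}$.*

*Proof.* Harmlessness at $Q=\lambda B$ gives $\lambda\,\mathbb E_{\lambda B}\,g_s(\pi',B)\ge0$. Since $g_s(\cdot,B)$ is bounded, the expectation is continuous in $\lambda$. Let $\lambda\to0$ from each side. ∎

Next, fix $P$ and let all variances equal $\sigma^2$. The likelihood ratio of $Q'$ to $Q$ has second moment $e^{\|Q-Q'\|_2^2/\sigma^2}$. By Cauchy–Schwarz, every bounded function $\psi$ of $\pi'$ satisfies
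$$
(\mathbb E_{Q'}\psi)^2\le e^{\|Q-Q'\|_2^2/\sigma^2}\ \mathbb E_Q\psi^2.\tag{3}
$$
Finally, for $z,z_0\in[0,1]$ and $\rho\in[0,1)$,
$$
(1-\rho z_0)\frac{z-z_0}{1-\rho z}=(z-z_0)+\frac{\rho(z-z_0)^2}{1-\rho z}\ \ge\ (z-z_0)+\rho(z-z_0)^2.\tag{4}
$$

### A.2 Impossibility (Theorem 1)

Under $Q=0$, the law of $\pi'$ does not depend on $P$. Expanding $G^{\pi'}$ in (1) writes $\mathbb E_0g_s(\pi',B)$ as a series of polynomials in $P$. This series converges locally uniformly on the convex complex domain $\gamma\max_{x,a}\sum_y|P(y|x,a)|<1$, which contains all kernels. By Lemma 1 it vanishes on a real open set. It therefore vanishes for every kernel.

Fix $(s,a)$, and put $B=e_{s,a}$, $z=\pi'(a|s)$ and $z_0=\pi(a|s)$. The kernel $P=0$ gives $\mathbb E_0(z-z_0)=0$. The kernel whose only nonzero entry is $P(s|s,a)=1$ gives $\mathbb E_0[(z-z_0)/(1-\gamma z)]=0$. By (4), $\gamma\,\mathbb E_0(z-z_0)^2\le0$.

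Thus $\pi'=\pi$ almost surely under $Q=0$. The laws of $\hat Q$ are mutually absolutely continuous, so the same holds under every $Q$. ∎

### A.3 Loop erasure preserves value (Theorem 2)

There are at most $k$ walks, each of expected length at most $H$. This proves the bound on simulator calls.

**Stacks.** Give each $x\in\mathcal S$ a stack of arrows $Z_{x,1},Z_{x,2},\ldots\in\mathcal S\cup\{\partial\}$, all independent. Let $\Pr(Z_{x,j}=y)=M_{x,j}(y)$ for $y\in\mathcal S$, and let the remaining mass go to $\partial$. Algorithm 1 corresponds to $M_{x,j}=\gamma P^{\pi_j}(x,\cdot)$, with the $j$-th step from $x$ reading $Z_{x,j}$. In the argument we allow arbitrary nonnegative rows $M_{x,j}$ of mass at most $\gamma$.

To *pop* a cycle formed by the top arrows is to remove those arrows. A popped cycle is recorded together with the stack positions of its arrows. A *tree* is a map $T:\mathcal S\to\mathcal S\cup\{\partial\}$ with no cycles. We use two standard facts.

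- **Cycle popping** (Wilson, 1996; Lyons & Peres, 2016, §4.1). For fixed stacks, if one order of popping ends with a tree on top, then every order does, and all orders pop the same cycles. Successive loop-erased walks, started from the states in any order, implement such a popping order.
- **Matrix-tree theorem.** For a substochastic matrix $M$, with $M(x,\partial)=1-\sum_yM(x,y)$, we have $\sum_T\prod_xM(x,T(x))=\det(I-M)$. We call the normalized weights the *tree law* of $M$.

Continue Algorithm 1 from the states outside $S$ until all states are settled. This ends almost surely and does not change $J$ on $S$. Let $\mathcal C$ be the collection of popped cycles, and let $\mathcal T(x)=Z_{x,J(x)}$ be the final tree.

**The law of $\mathcal C$.** Consider a finite collection $C$ of cycles that can be popped in some order. Let $J_C(x)$ be one plus the number of its cycles through $x$. Let $M_C$ be the matrix with rows $M_{x,J_C(x)}$, and let $w(C)$ be the product of the probabilities of the arrows in $C$.

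By cycle popping, the event $\{\mathcal C=C,\mathcal T=T\}$ occurs exactly when the arrows of $C$ are in place and $Z_{x,J_C(x)}=T(x)$ for all $x$. Its probability is $w(C)\prod_xM_C(x,T(x))$. Summing over trees gives
$$
\Pr(\mathcal C=C)=w(C)\det(I-M_C).\tag{5}
$$
Given $\mathcal C=C$, the tree $\mathcal T$ has the tree law of $M_C$. In particular, if all levels of the stacks use one matrix $M$, then $\mathcal T$ has the tree law of $M$.

**An observation.** By the *fresh walk* from $s$ we mean the walk that reads the unpopped stacks from the top until it reaches $\partial$.

(∗) *If $Z_{x,j}=\partial$, the fresh walk from $s$ reads $Z_{x,j}$ if and only if $J(x)=j$ and the $\mathcal T$-path from $s$ passes through $x$.*

Indeed, we may begin the popping with this walk. Its loop erasure is then the $\mathcal T$-path from $s$, so the walk reads every arrow of that path. Conversely, if the walk reads $Z_{x,j}=\partial$, that arrow is its last step. It survives the erasure and is never popped.

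**The identity.** Define
$$
c(s,x,j)=\mathbb E\big[\mathbf 1\{J(x)=j\}\,(I-M_{\mathcal C})^{-1}(s,x)\big],
$$
and let $h(s,x,j)$ be the probability that the fresh walk from $s$ reads $Z_{x,j}$. We claim that $c=h$.

The probability $h(s,x,j)$ does not depend on $M_{x,j}$, since it is determined before that arrow is read. By (5),
$$
c(s,x,j)=\sum_{C:\,J_C(x)=j}w(C)\,\operatorname{adj}(I-M_C)(s,x).
$$
In this sum, $w(C)$ involves only arrows of stack $x$ that precede position $j$. The adjugate entry is a cofactor with row $x$ deleted. Hence $c(s,x,j)$ does not depend on $M_{x,j}$ either. To prove the claim for this pair $(x,j)$, we may therefore assume that $Z_{x,j}=\partial$ surely.

Under this assumption, row $x$ of $M_C$ is zero whenever $J_C(x)=j$. So $(I-M_C)^{-1}(s,x)$ is the probability that the Markov chain $M_C$ started at $s$ visits $x$. Apply (∗), at level 1, to stacks that use $M_C$ at every level. It shows that this is also the probability, under the tree law of $M_C$, that the path from $s$ passes through $x$. That tree law is the conditional law of $\mathcal T$ given $\mathcal C=C$. Therefore
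$$
c(s,x,j)=\Pr\big(J(x)=j\text{ and the }\mathcal T\text{-path from }s\text{ passes through }x\big)=h(s,x,j),
$$
where the last equality is (∗) again.

For the rows of Algorithm 1 we have $M_{\mathcal C}=\gamma P^{\pi'}$, because every $\pi_j$ equals $\pi$ outside $S$. Thus
$$
\mathbb E\,V^{\pi'}(s)=\sum_{x,j}c(s,x,j)\,r(x,\pi_j)=\sum_{x,j}h(s,x,j)\,r(x,\pi_j)=V^{\pi_{1:\infty}}(s).\tag{6}
$$
The sums converge absolutely, since $\sum_{x,j}h(s,x,j)\le H$. ∎

### A.4 Policy improvement in expectation (Theorem 3 and Corollary 1)

By (1), the gain of a policy is its value under the reward $A$. Condition on $\tilde\pi$ and apply (6) to this reward. Since $A(x,\pi)=0$,
$$
\mathbb E[g_s(\pi',Q)\mid\tilde\pi]=\sum_xh(s,x,1)\,A(x,\tilde\pi).
$$
The coefficient $h(s,x,1)$ depends only on the proposals at states other than $x$. It is therefore independent of $A(x,\tilde\pi)$. Moreover $h\ge0$ and $h(s,s,1)=1$, so
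$$
\mathbb E\,g_s(\pi',Q)=\sum_x\mathbb E[h(s,x,1)]\ \mathbb E[A(x,\tilde\pi)]\ \ge\ \mathbb E\,A(s,\tilde\pi)\ \ge\ 0.
$$
This proves Theorem 3.

For Corollary 1(a), treat each $x\in S$ as a separate one-state problem with discount zero and data $\hat Q(x,\cdot)$. Apply Theorem 5(a) with $\delta=0$ to each, using independent randomness. (The proof of Theorem 5 does not use this corollary.) The resulting proposals are independent and satisfy
$$
\mathbb E\,Q(x,\tilde\pi)\ge\max\Big\{V^\pi(x),\ \max_aQ(x,a)-16\sigma\sqrt{\log(1/p)}\Big\}.
$$
Theorem 3 gives the claim.

For (b), do the following independently for each $x\in S$. Draw $a\sim\pi(\cdot|x)$ and a time $\tau\ge0$ with $\Pr(\tau=i)=\gamma^i/H$. Simulate from $(x,a)$, following $\pi$ afterwards. Let $Y$ be the reward at time $\tau$, or $0$ if the episode has ended. This takes at most $H$ expected calls, and $\mathbb E[Y\mid a]=Q(x,a)/H$.

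Propose $\tilde\pi(\cdot|x)=(1-Y)\pi(\cdot|x)+Ye_a$. Then
$$
\mathbb E\,A(x,\tilde\pi)=\mathbb E[Y A(x,a)]=H^{-1}\operatorname{Var}_{a\sim\pi(\cdot|x)}Q(x,a),
$$
and Theorem 3 applies. ∎

### A.5 Simulation cost (Theorem 4)

Let $N=\lfloor H\rfloor\ge H/2$ and $\rho=\gamma^N$. Then $\frac14\le\gamma^H\le\rho\le e^{-1/2}<\frac23$. Let $P$ consist of $k$ disjoint deterministic cycles of length $N$, each containing one state of $S$. At that state, action 1 follows the cycle and action 2 terminates. At the other states, both actions follow the cycle.

Fix $s\in S$. Put $z=\pi'(1|s)$ and $v=\mathbb E_{P,0}(z-\frac12)^2$. For a state $y$ on the cycle of $s$, let $P_y$ equal $P$ except that both actions terminate at $y$. The gain $g_s(\pi',e_{s,1})$ equals $(z-\frac12)/(1-\rho z)$ under $P$, and equals $z-\frac12$ under $P_y$. Lemma 1 and (4) give
$$
\mathbb E_{P_y,0}\,z=\tfrac12,\qquad\mathbb E_{P,0}\,z\le\tfrac12-\rho v.
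$$
The two runs can be coupled to agree until the first query at $y$. Since $z\in[0,1]$, the state $y$ is queried with probability at least $\rho v$ on the instance $(P,0)$.

Now take $Q=4K\sigma e_{s,1}$ under $P$, so that $\max_aA(s,a)=2K\sigma$. The accuracy assumption gives $\mathbb E_Q[(z-\frac12)/(1-\rho z)]\ge\frac14$. Hence $\mathbb E_Q|z-\frac12|\ge\frac1{12}$, and (3) gives $v\ge e^{-16K^2}/144$. Summing the query probabilities over all $kN$ states proves the theorem. ∎

### A.6 The upper bound (Theorem 5(a))

We identify $d\in\mathcal A^S$ with the policy that plays $d$ on $S$ and $\pi$ elsewhere. Let $\Lambda(\nu)=\det(I-\gamma P^\nu)$. This is positive, since it is nonzero for every discount in $[0,1)$ and equals $1$ at discount zero.

**Lemma 2.** *For $\nu\in\Pi_S(\pi)$, the weights*
$$
\kappa_\nu(d)=\frac{\Lambda(d)}{\Lambda(\nu)}\prod_{x\in S}\nu(d(x)|x)
$$
*form a probability vector on $\mathcal A^S$, and $V^\nu=\sum_d\kappa_\nu(d)V^d$ for every reward. Moreover, $\kappa_\pi(d)\ge(p/H)^k$.*

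*Proof.* By Cramer's rule, $\Lambda(\nu)$ and $\Lambda(\nu)V^\nu(s)$ are determinants. In each, row $x\in S$ is the $\nu(\cdot|x)$-average of the rows belonging to the individual actions. Multilinearity gives the first two claims.

We also have $\Lambda(\nu)=\operatorname{adj}(I-\gamma P^\nu)(x,x)/G^\nu(x,x)$. The numerator does not depend on $\nu(\cdot|x)$, and the denominator lies in $[1,H]$. Changing the policy at one state thus changes $\Lambda$ by a factor of at most $H$. Hence $\Lambda(d)/\Lambda(\pi)\ge H^{-k}$. ∎

**Penalized planning.** A *plan* assigns to each $x\in S$ an option in $\mathcal A\cup\{*\}$, where $*$ means playing $\pi(\cdot|x)$. Every plan is a policy in $\Pi_S(\pi)$. For a plan $d$ and a function $f$ of states and options, put
$$
U_s(d,f)=\sum_{x\in S}G^d(s,x)f(x,d(x)).
$$
This is a value function in a finite discounted MDP, so some plan maximizes it at all $s$ simultaneously. Let $D(f)$ be the first such plan in a fixed order.

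Let $\hat A(x,a)=\hat Q(x,a)-\hat Q(x,\pi)$ and $\xi=\hat A-A$ on $S\times\mathcal A$. Extend $A$, $\hat A$ and $\xi$ by zero on the option $*$. By (1), $U_s(d,A)=g_s(d,Q)$. Our operator returns
$$
\pi'=D(\hat A-b),
$$
where the penalty $b\ge0$ is chosen independently of $\hat Q$. Comparing $\pi'$ with $D(A)$ gives
$$
V_S^*(s)-V^{\pi'}(s)\le H\big(2\|\xi\|_\infty+\|b\|_\infty\big).\tag{7}
$$

Set $t=4\sigma\sqrt L$. Both terms in the definition of $L$ are at least $\log(km)\ge\log2$, so $2km\le e^{2L}$. The law of $\xi$ does not depend on $Q$. Each entry is a centered Gaussian with variance at most $2\sigma^2$, so $\Pr(\|\xi\|_\infty\ge y)\le e^{2L-y^2/(4\sigma^2)}$. This bound, its integral over $[t,\infty)$, and the Gaussian maximal inequality give
$$
\zeta:=\Pr(\|\xi\|_\infty\ge t)\le e^{-2L},\qquad\mathbb E(\|\xi\|_\infty-t)_+\le\sigma e^{-2L},\qquad\mathbb E\|\xi\|_\infty\le t.\tag{8}
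$$
By (7) and (8), any penalty with $\mathbb E\|b\|_\infty\le2t$ has regret at most $4Ht=16\sigma H\sqrt L$.

Let $b_*$ be the penalty equal to $t$ on every action and to $0$ on $*$.

**Case 1: $\log(1/\delta)<k\log(H/p)$.** Take $b=b_*$. The plan that always chooses $*$ has penalized value zero, so $U_s(\pi',A+\xi-b_*)\ge0$. Hence
$$
g_s(\pi',Q)\ge-U_s(\pi',\xi-b_*)\ge-H(\|\xi\|_\infty-t)_+.
$$
By (8), the operator is $\delta$-harmless.

**Case 2: $L=k\log(H/p)$.** We make the operator exactly harmless. For $d\in\mathcal A^S$, let $b_d$ equal $0$ on the options chosen by $d$ and $2Ht$ on all other options.

On the event $\|\xi\|_\infty<t$ we have $D(\xi-b_*)=\pi$, since every option other than $*$ has negative reward. On the same event $D(\xi-b_d)=d$. Indeed, a plan $d'$ with $d'(x)\ne d(x)$ satisfies
$$
U_x(d',\xi-b_d)<Ht-2Ht<U_x(d,\xi-b_d).
$$
Put $q(b)=\mathbb E\,\kappa_{D(\xi-b)}$. It follows that there are probability vectors $v_*$ and $v_d$ on $\mathcal A^S$ with
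$$
q(b_*)=(1-\zeta)\kappa_\pi+\zeta v_*,\qquad q(b_d)=(1-\zeta)e_d+\zeta v_d.
$$
Let $\alpha=e^{-L}\le1/(2H)$. We seek a probability vector $\omega$ on $\mathcal A^S$ such that
$$
(1-\alpha)\,q(b_*)+\alpha\sum_d\omega(d)\,q(b_d)=\kappa_\pi.\tag{9}
$$
This is equivalent to
$$
\alpha(1-\zeta)\,\omega=(\alpha+\zeta-\alpha\zeta)\,\kappa_\pi-\zeta\Big[(1-\alpha)v_*+\alpha\sum_d\omega(d)v_d\Big].
$$
For any probability vector $\omega$, the right side has total mass $\alpha(1-\zeta)$. By Lemma 2 and (8), its entries are at least $\alpha e^{-L}-\zeta\ge0$. After division by $\alpha(1-\zeta)$, it defines an affine map of the simplex into itself. A fixed point of this map solves (9) and does not depend on $Q$.

Choose $b=b_*$ with probability $1-\alpha$, and $b=b_d$ with probability $\alpha\,\omega(d)$. Then $\mathbb E\|b\|_\infty\le t+2\alpha Ht\le2t$, so the regret bound holds.

To prove harmlessness, fix $Q$ and $s$. Define $D_\lambda=D(\lambda A+\xi-b)$ and
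$$
\Gamma(\lambda)=\mathbb E\,U_s(D_\lambda,A)=\mathbb E_{\lambda Q}\,g_s(\pi',Q).
$$
By Lemma 2 and (9), $\Gamma(0)=\sum_d\kappa_\pi(d)\,g_s(d,Q)=0$. Adding the optimality inequalities for $D_\lambda$ and $D_{\lambda'}$ gives
$$
(\lambda-\lambda')\big(U_s(D_\lambda,A)-U_s(D_{\lambda'},A)\big)\ge0.
$$
Thus $\Gamma$ is nondecreasing, and the expected gain $\Gamma(1)$ is nonnegative.

For strictness, apply the regret bound at $\lambda Q$ and divide by $\lambda$. This shows that $\Gamma(\lambda)\to V_S^*(s)-V^\pi(s)$ as $\lambda\to\infty$. The function $\Gamma$ is real analytic, being the mean of a bounded function in a Gaussian location family. If the limit is positive, $\Gamma$ cannot vanish on all of $[0,1]$. Hence $\Gamma(1)>0$. ∎

### A.7 The lower bound (Theorem 5(b))

Put $\ell=\log(H/p)$, and note that $H\ge2$ and $p\le\frac12$. We use three instances. Each can be padded with isolated states so that $|S|=k$. Where $\pi$ gives probability $p$ to action 1, it shares the rest equally, so every action has probability at least $p$.

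**Instance I gives regret at least $\sigma H/11$.** There is one state, all actions loop, and $\pi$ is uniform. Some action $a$ has $\mathbb E_0\pi'(a)\le\frac12$. For $Q=\frac\sigma2e_a$, inequality (3) gives $\mathbb E_Q\pi'(a)\le(e^{1/4}/2)^{1/2}<0.81$. The regret is at least $\frac{\sigma H}2(1-0.81)\ge\sigma H/11$.

**Instance II gives regret at least $\sigma H\sqrt{L'}/12$ if $L':=\min\{\log(1/\delta),\ell\}\ge8$.** There is one state. Action 1 loops and has probability $p$, and the other actions terminate. For $Q=\Delta e_1$ and $z=\pi'(1)$, the gain is $\Delta\phi(z)$, where
$$
\phi(z)=\frac{z-p}{1-\gamma z}
$$
increases from $-p$ to $H(1-p)$. Put $W=\phi(1)+p\ge H/2$ and $\psi=(\phi(z)+p)/W\in[0,1]$.

At $Q_0=-\sigma e_1$, $\delta$-harmlessness gives $\mathbb E_{Q_0}\phi(z)\le\delta H$. Hence $\mathbb E_{Q_0}\psi\le2(\delta+p/H)\le4e^{-L'}$.

Take $Q_1=\Delta e_1$ with $\Delta=\sigma\sqrt{L'/8}\ge\sigma$. Then $\|Q_1-Q_0\|_2^2\le\sigma^2L'/2$, and (3) gives $(\mathbb E_{Q_1}\psi)^2\le4e^{-L'/2}\le\frac14$. The regret is at least $\Delta W/2\ge\sigma H\sqrt{L'}/12$.

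**Instance III gives regret at least $\sigma H\sqrt{n\ell}/444$ if $n+1\le k$, $n\ell\ge150$ and $\delta\le e^{-3n\ell}$.** Set
$$
\theta=\frac2H\le1,\qquad u=\frac{\theta p}{\theta p+1-p}.
$$
Then $2e^{-\ell}\le u\le\min\{\frac12,4e^{-\ell}\}$, and so $u^3\le e^{-\ell}$.

The states are a chain $1,\ldots,n+1$ and a hub $o$, with $S=\{1,\ldots,n,o\}$. All actions loop at $o$, and all actions terminate at $n+1$. At both of these states $\pi$ is uniform. At each $i\le n$, let $\pi(1|i)=p$, and let the nonzero transitions be given by
$$
\gamma P(i|i,1)=1-\theta,\qquad\gamma P(o|i,1)=\gamma P(i+1|i,1)=\frac\theta4,\qquad\gamma P(i+1|i,a)=\frac u4\quad(a\ne1).
$$
These are valid because $1-\theta/2=\gamma$ and $u/4\le\gamma$.

For a policy $\nu$, put $z_i=\nu(1|i)$ and $y_i=\theta z_i/(\theta z_i+1-z_i)\in[0,1]$. Under $\pi$ we have $y_i=u$. For any reward that vanishes at $i$, the Bellman equation becomes
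$$
V^\nu(i)=\frac{y_i}4V^\nu(o)+\frac{y_i+(1-y_i)u}4V^\nu(i+1).\tag{10}
$$
Let $\mathcal E$ be the event that the output $\pi'$ has $\sum_iy_i\ge3n/4$.

*Step 1: harmlessness makes $\mathcal E$ rare.* Consider the reward equal to $1$ at state $n+1$ and to $0$ elsewhere. By (10), the value of $\nu$ at state 1 is
$$
F(\nu)=\Big(\frac u4\Big)^n\prod_{i=1}^n\big(1+(u^{-1}-1)y_i\big),\qquad\text{so}\qquad F(\pi)=\Big(\frac{u(2-u)}4\Big)^n\ge e^{-2n\ell}.
$$
Let $B$ be the action-value function of $\pi$ for this reward. It vanishes at $o$. By (10), the optimal value at $i$ is $4^{-(n+1-i)}$, and this bounds $B(i,a)\ge0$ from above. Hence $\|B\|_2^2\le16m/15\le m^2$.

Put $Q_0=-\sigma B/m$, so that $\|Q_0\|_2\le\sigma$. Since $Hm\le e^\ell$, $\delta$-harmlessness at state 1 gives
$$
\mathbb E_{Q_0}F(\pi')\le F(\pi)+\delta Hm\le2F(\pi).
$$
By convexity, $1+(u^{-1}-1)y\ge u^{-y}$ for $y\in[0,1]$. The function $(2-u)u^{5/8}$ is increasing on $(0,\frac12]$ and is below $1$ at $\frac12$. On $\mathcal E$, therefore,
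$$
\frac{F(\pi')}{F(\pi)}\ge\big((2-u)u^{3/4}\big)^{-n}\ge u^{-n/8}\ge e^{n\ell/24}.
$$
Markov's inequality gives $\Pr_{Q_0}(\mathcal E)\le2e^{-n\ell/24}$.

*Step 2: small regret requires $\mathcal E$.* Take $Q_1=\Delta e_{o,1}$ with $\Delta=\sigma\sqrt{n\ell/48}$. This vector is orthogonal to $Q_0$. By (3) and $n\ell\ge150$,
$$
\Pr\nolimits_{Q_1}(\mathcal E)^2\le2e^{1-n\ell/48}\le\tfrac14.
$$
Under $Q_1$ the advantage vanishes outside the hub, so the gains satisfy (10). Action 1 is optimal throughout $S$. The optimal gains are $g_o^*=H\Delta(1-1/m)\ge H\Delta/2$, $g_{n+1}^*=0$ and $g_i^*=(g_o^*+g_{i+1}^*)/4$.

By (10), any policy has gain at most $(y_ig_o^*+g_{i+1}^*)/4$ at $i$. Its loss there is at least $(1-y_i)g_o^*/4$. Outside $\mathcal E$, the average loss over $i\le n$ is thus at least $g_o^*/16$. Some state therefore has expected loss at least
$$
\frac{g_o^*}{32}\ge\frac{H\Delta}{64}\ge\frac{\sigma H\sqrt{n\ell}}{444}.
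$$

**Combining the instances.**

- If $L\le900$, Instance I gives regret at least $\sigma H\sqrt L/330$.
- If $900<L<6\ell$, then $L'\ge L/6\ge8$. Instance II gives regret at least $\sigma H\sqrt L/30$.
- If $L>900$ and $L\ge6\ell$, take $n=\lfloor L/(3\ell)\rfloor$. Then $2\le n\le k/3$, $n\ell\ge L/6\ge150$ and $\delta\le e^{-L}\le e^{-3n\ell}$. Instance III gives regret at least $\sigma H\sqrt L/1100$. ∎
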